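# Prediction and interpolation of stationary processes after heavy-tailed random sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second order stationary process, in discrete or continuous time, is observed at the known epochs of an independent aperiodic renewal process with infinite mean. We prove a counterpart of the Szegő–Kolmogorov theorem for an arbitrary spectral measure $\mu$. The sampling law is subject to one regularity condition, satisfied by all regularly varying tails of index in $]0,1]$. Almost surely, either the remote past of the samples determines the whole process, or no given value can be linearly recovered from all the other samples. For tails of order $x^{-\beta}$, $0<\beta<1$, the first case occurs if and only if $\int|\lambda-\theta|^{-\beta}d\mu(\theta)=\infty$ for $\mu$-almost every $\lambda$. We also identify the Wold decomposition of the sampled process, and show that the regularity condition cannot be removed.

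**Keywords:** Capacity, Heavy tails, Linear prediction, Renewal sampling, Singular spectrum, Wold decomposition

**Mathematics Subject Classification:** 60G10, 60G25, 60K05, 42A65

## 1. Introduction

This paper determines which part of a stationary process remains perfectly predictable when the process is observed along a heavy-tailed random walk.

The time set $\mathbb G$ is $\mathbb Z$ or $\mathbb R$, and frequencies belong to $\mathbb R/2\pi\mathbb Z$ or $\mathbb R$ accordingly. Let $\mathbf X=(X_t)_{t\in\mathbb G}$ be a centred second order stationary process with covariance
$$\sigma_X(t)=\hat\mu(t)=\int e^{it\lambda}d\mu(\lambda).$$
The sampling intervals $(\Delta_k)_{k\in\mathbb Z}$ are positive $\mathbb G$-valued i.i.d. variables with law $S$, independent of $\mathbf X$. We put
$$T_0=0,\qquad T_k-T_{k-1}=\Delta_k,\qquad \Lambda=\{T_k:k\in\mathbb Z\},\qquad Y_k=X_{T_k}.$$
The law $S$ is always assumed *aperiodic*, meaning that its support generates a dense subgroup of $\mathbb G$. Equivalently, $\hat S(\lambda)=\mathbb E(e^{i\lambda T_1})\ne1$ for $\lambda\neq0$.

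Sampling along a random walk was proposed by Shapiro and Silverman [13] as a remedy for aliasing. Philippe and Viano [9] found that it weakens long memory when $\mathbb E(T_1)=\infty$: a covariance of order $h^{-\alpha}$, sampled with tails of order $x^{-\beta}$, becomes $O(h^{-\alpha/\beta})$. This was extended to continuous time in [8]. Ould Haye and Philippe [6, 7] then obtained exact covariance asymptotics and limit laws for partial sums. These results show that correlations are reduced. They do not say whether information about $\mathbf X$ is destroyed.

Without sampling, the strongest form of memory is described by the Szegő–Kolmogorov theorem. A process on $\mathbb Z$ is determined by its remote past if and only if $\int\log f=-\infty$, where $f$ is the density of the absolutely continuous part of $\mu$. Prediction from an incomplete past is harder. Olevskii and Ulanovskii [5], who trace the problem back to Kolmogorov, treat the removal of sparse sets for monotone spectral densities. For random sets of observations, the work of Seip and Ulanovskii [12] and Ghosh [2] concerns an interval of frequencies. Lyons [4] uses a determinantal sampling scheme built from the spectrum. In our situation $\Lambda$ has density zero and $\mu$ is arbitrary. We know of no earlier criterion in this case.

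Throughout, the sampling times are known and prediction is linear, conditionally on these times. For Gaussian processes this is optimal prediction. We identify $X_t$ with $e_t(\lambda)=e^{it\lambda}$ in $L^2(\mu)$ and write
$$H(B)=\overline{\operatorname{span}}\{e_t:t\in B\},\qquad H_n=H(\{T_k:k\le n\}),\qquad H_{-\infty}=\bigcap_nH_n .$$

The main result is Theorem 3. When $P(T_1>x)\asymp x^{-\beta}$ with $0<\beta<1$, it says that the role of Szegő's condition is taken by
$$\int\frac{d\mu(\theta)}{|\lambda-\theta|^{\beta}}=\infty\quad\text{for $\mu$-almost every }\lambda. \tag{1}$$
If (1) holds, the samples preceding any given date determine every $X_t$. If it fails, then for each $t$, almost surely, $X_t$ cannot be recovered even from all the past and future samples taken at times other than $t$. Thus perfect prediction, perfect interpolation and reconstruction of $\mathbf X$ become equivalent. For a Cantor spectrum of dimension $s$, they hold exactly when $\beta\ge s$.

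Section 2 attaches an energy to the sampling law, and shows that the polar part of the spectrum survives every sampling. Section 3 proves that nothing else survives when $\mathbb E(T_1)=\infty$ and the regularity condition (R) holds. Section 4 gives a lacunary sampling law for which this conclusion is false. Two technical proofs are placed in the Appendix.

## 2. Features common to all sampling laws

### 2.1. Energy of a spectral measure

The *energy* of a finite positive measure $\nu$ is
$$\mathcal E(\nu)=\sum_{k\in\mathbb Z}\mathbb E|\hat\nu(T_k)|^2 .$$
As in [9], we use the Poisson kernel evaluated at $\hat S$. For $0<r<1$ let
$$P_r(\xi)=\sum_{k\in\mathbb Z}r^{|k|}\,\mathbb E(e^{iT_k\xi})=\frac{1-r^2|\hat S(\xi)|^2}{|1-r\hat S(\xi)|^2}\ge0 .$$
For $\xi\ne0$, the last expression also defines $P_1=2\operatorname{Re}(1-\hat S)^{-1}-1$. We abbreviate $\iint K(\lambda-\theta)\,d\nu(\lambda)d\nu(\theta)$ to $\iint K$. By monotone convergence,
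$$\mathcal E(\nu)=\lim_{r\to1}\iint P_r. \tag{2}$$
Hence $\nu'\le\nu$ implies $\mathcal E(\nu')\le\mathcal E(\nu)$. Since $P_r(0)\to\infty$, a measure of finite energy has no atom.

We call $\mu$ *polar* if $\mathcal E(\mu|_A)=\infty$ whenever $\mu(A)>0$. For any $\mu$, consider the countable unions of Borel sets $A$ with $\mathcal E(\mu|_A)<\infty$. Choose one of maximal measure and let $Z$ be its complement. The measure $\mu_{\rm pol}=\mu|_Z$ is polar and does not depend on the choice. We call it the *polar part* of $\mu$.

Part of the limit (2) may concentrate on the diagonal.

**Lemma 1.** *If $\mathcal E(\nu)<\infty$, the limit*
$$\mathcal D(\nu)=\lim_{r\to1}\iint\frac{1-r^2}{|1-r\hat S|^2}$$
*exists, and $\mathcal E(\nu)=\iint P_1+\mathcal D(\nu)$. If $\mathcal D(\nu)=0$, then $\iint|P_r-P_1|\to0$.*

*Proof.* We have
$$P_r=\frac{1-|\hat S|^2}{|r^{-1}-\hat S|^2}+\frac{1-r^2}{|1-r\hat S|^2}.$$
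The first term increases to $P_1$ off the diagonal, which is $\nu\otimes\nu$-null. All the assertions follow from (2). ∎

A similar limit appears, with the roles of time and frequency exchanged, in the work of Kanda [3] and Rao [10] on polar sets of Lévy processes. Lemma 4(a) below is in the spirit of their results.

### 2.2. Preservation of the polar part

Let $g_k$ be the component of $e_{T_k}$ orthogonal to $H_{k-1}$, normalised when it is not zero. These innovations are orthogonal, and
$$H_n=H_{-\infty}\oplus\overline{\operatorname{span}}\{g_k:k\le n\},\qquad g_k=e_{T_k}\,g(\Delta_k,\Delta_{k-1},\dots) \tag{3}$$
for a fixed measurable map $g$ with values in $L^2(\mu)$.

**Proposition 2.** *There is a non-random Borel set $D\supset Z$ such that $H_{-\infty}=L^2(\mu|_D)$ almost surely.*

*Proof.* The space $H_{-\infty}$ is unchanged by finite permutations of $\Delta_0,\Delta_{-1},\dots$. Apply the Hewitt–Savage law to the matrix coefficients of its projection. It follows that $H_{-\infty}$ equals a non-random space $W$ almost surely.

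Shifting the intervals gives $e_{\Delta_0}W=W$ almost surely. The set of $t$ with $e_tW=W$ is a closed subgroup, so it equals $\mathbb G$. The projection on $W$ therefore commutes with all bounded multiplications. It is thus multiplication by an indicator $1_D$.

Let $\zeta$ be a random variable with $|\zeta|\le1$, and put $\psi=\mathbb E(\zeta g_0)\in L^2(\mu)$. For $k\le0$, the variable $T_k$ is independent of $(\Delta_k,\Delta_{k-1},\dots)$. By (3) and the inequalities of Jensen and Bessel, every $h\in L^2(\mu)$ satisfies
$$\sum_{k\le0}\mathbb E|\langle e_{T_k}\psi,h\rangle|^2\le\sum_{k\le0}\mathbb E|\langle g_k,h\rangle|^2\le\|h\|^2 .$$
Take $A=Z\cap\{|\psi|>\delta\}$ with $\delta>0$, and $\bar h=1_A/\psi$. The inequality then gives $\mathcal E(\mu|_A)<\infty$, so $\mu(A)=0$.

Hence $\mathbb E(\zeta1_Zg_0)=0$ for every $\zeta$, and $1_Zg_0=0$ almost surely. The same holds for every $g_k$. By (3), the projection $1_D$ of $e_0$ on $W$ equals $1$ almost everywhere on $Z$. ∎

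## 3. Loss of predictability when $\mathbb E(T_1)=\infty$

### 3.1. The dichotomy

We shall assume that there are $c>0$ and $0<\lambda_0\le1$ such that
$$\operatorname{Re}\big(1-\hat S(\lambda)\big)\ge c\,P(T_1>1/\lambda),\qquad0<\lambda\le\lambda_0. \tag{R}$$
For $0<\delta<1$, the left side is at least $(1-\cos\delta)P(\delta<\lambda T_1\le1)$. So (R) holds as soon as $P(T_1>\delta x)\ge2P(T_1>x)$ for some $\delta$ and all large $x$. This covers all regularly varying tails of index in $]0,1]$. In particular it covers the laws $S(j)\sim Cj^{-\gamma}$, $1<\gamma\le2$, studied in [9].

**Theorem 3.** *Assume that $S$ is aperiodic, that $\mathbb E(T_1)=\infty$ and that (R) holds. Let $\mu$ be any spectral measure.*

*(i) Almost surely, $H_{-\infty}=L^2(\mu_{\rm pol})$.*

*(ii) If $\mu$ is polar, then almost surely $H_n=L^2(\mu)$ for every $n$.*

*(iii) If $\mu$ is not polar, then for every $t\in\mathbb G$, almost surely $e_t\notin H(\Lambda\setminus\{t\})$.*

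*When (R) is not assumed, (ii) remains true, the conclusion of (iii) holds whenever $\mu$ is not singular, and $H_{-\infty}=\{0\}$ almost surely whenever $\mu$ is absolutely continuous.*

With $t=0$, assertion (iii) says that the interpolation error of the sampled process is positive almost surely. So is, a fortiori, its prediction error. The theorem rests on the next two statements.

**Lemma 4.** *Assume that $\mathbb E(T_1)=\infty$.*

*(a) Under (R), every measure $\nu$ of finite energy carried by an interval of length $\lambda_0$ satisfies $\mathcal D(\nu)=0$.*

*(b) If $\nu$ has a bounded density with compact support, then $\mathcal E(\nu)<\infty$ and $\mathcal D(\nu)=0$.*

*Proof.* See Appendix 5.1. ∎

**Proposition 5.** *Assume that $S$ has unbounded support. Let $\nu$ be a probability measure with $\mathcal E(\nu)<\infty$ and $\mathcal D(\nu)=0$. Then, in $L^2(\nu)$ and for every $t\in\mathbb G$, almost surely $e_t\notin H(\Lambda\setminus\{t\})$.*

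*Proof of Theorem 3.* Assertion (ii) is contained in Proposition 2.

Call a set $A$ *good* if $\mu(A)>0$ and $\nu=\mu|_A/\mu(A)$ satisfies the assumptions of Proposition 5. Convergence in $L^2(\mu)$ implies convergence in $L^2(\nu)$. Hence the conclusion of (iii) holds as soon as a good set exists.

Moreover, the set $D$ of Proposition 2 contains no good set $A$. Otherwise $1_A\in H_{-1}$, and restriction to $A$ would contradict Proposition 5 with $t=0$.

Under (R), Lemma 4(a) shows that every set of positive measure disjoint from $Z$ contains a good set. This gives (iii) and $\mu(D\setminus Z)=0$, hence (i). Without (R), Lemma 4(b) shows that every set charged by the absolutely continuous part of $\mu$ contains a good set. This gives the last assertions. ∎

### 3.2. Proof of Proposition 5

The proof is a dimension count. If the proposition fails, a positive proportion of the points of a slightly enlarged sampling set can be deleted without changing its closed span. We contradict this by showing that long blocks of the enlarged set span nearly orthogonal spaces. The difficulty is that an orthonormal basis of such a space may concentrate on very few frequencies. We prevent this by changing the spectral measure, in a way that depends on the length of the blocks.

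The first lemma constructs the enlarged set.

**Lemma 6.** *Suppose that $P\big(e_t\in H(\Lambda\setminus\{t\})\big)>0$ for some $t$. Then there are an integer $J$ and a finite set $F=F(\Delta_1,\dots,\Delta_J)\subset\mathbb G$ with*
$$\{T_0,\dots,T_{J-1}\}\subset F\subset[0,T_J[,\qquad\#F\le2J,$$
*such that the following event has probability $p>0$: some $x\in F\setminus\Lambda$ satisfies $e_x\in H\big((\Lambda\cup F)\setminus\{x\}\big)$.*

*Proof.* Suppose first that $t\notin\Lambda$ and $e_t\in H(\Lambda)$ with positive probability. For some $k$, this remains so with the extra condition $T_{-k}<t<T_k$. By stationarity of the intervals, we can take $J=2k$ and
$$F=\{T_0,\dots,T_{J-1},T_k+t\}\cap[0,T_J[.$$

Otherwise, again by stationarity, $e_0\in H(\Lambda\setminus\{0\})$ with positive probability. Since $S$ is unbounded, almost surely $\Delta_i>\Delta_1$ for some $i\le0$. After shifting the indices, we obtain $J\ge2$ such that, with positive probability, $\Delta_1>\Delta_J$ and $x=T_{J-1}$ satisfies $e_x\in H(\Lambda\setminus\{x\})$.

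Let $\Lambda^*=\{T_k^*\}$ be obtained by exchanging $\Delta_1$ and $\Delta_J$. It agrees with $\Lambda$ outside $]0,T_J[$. On the above event $T^*_{J-1}<x<T_J^*$, so $x\notin\Lambda^*$. The pairs $(\Lambda,\Lambda^*)$ and $(\Lambda^*,\Lambda)$ have the same law. Therefore $F=(\Lambda\cup\Lambda^*)\cap[0,T_J[$ has the required property. ∎

The second lemma changes the measure. A *weight* is a Borel function $\phi$ bounded between two positive constants. The spaces $L^2(\nu)$ and $L^2(\phi\nu)$ then have the same closed subspaces.

For a finite set $B\subset\mathbb G$, let $(\psi_a)$ be a basis of $\operatorname{span}\{e_t:t\in B\}$ that is orthonormal in $L^2(\phi\nu)$. It has $\#B$ elements, because $\nu$ has no atom and a nonzero exponential polynomial has countably many zeros. Put
$$K_B(\lambda,\theta)=\sqrt{\phi(\lambda)\phi(\theta)}\sum_a\psi_a(\lambda)\overline{\psi_a(\theta)},$$
$$c(B)=\inf\Big\{\int_A\Big|\sum_{t\in B}a_te_t\Big|^2d\nu:\ \sum_t|a_t|^2=1,\ \nu(A)\ge\tfrac12\Big\},\qquad c(\emptyset)=\infty .$$
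Both $K_B(\lambda,\lambda)$ and $c(B)$ are invariant under translations of $B$.

We have $c(B)>0$. Otherwise, by compactness, there would be a nonzero exponential polynomial $q$ and sets $A_i$ with $\nu(A_i)\ge1/2$ and $\int_{A_i}|q|^2d\nu\to0$. This is impossible, since $\nu(|q|<\eta)\le1/4$ for small $\eta$.

**Lemma 7.** *Let $B$ be a random finite set with $\#B\le N$ and $c(B)\ge c_0$, where $N$ and $c_0$ are positive constants. There is a non-random weight $\phi$ such that $\mathbb EK_B(\lambda,\lambda)\le2N$ for every $\lambda$.*

This is an averaged version of the reweighting of leverage scores in Cohen et al. [1]. It is essential that the bound does not depend on $c_0$.

*Proof.* For a weight $\phi$ put
$$k_\phi(\lambda)=\mathbb E\sum_a|\psi_a(\lambda)|^2=\mathbb E\sup\Big\{|q(\lambda)|^2:\ q\in\operatorname{span}\{e_t:t\in B\},\ \int|q|^2\phi\,d\nu\le1\Big\}.$$
This function is bounded, it decreases when $\phi$ increases, and $\int\phi k_\phi\,d\nu=\mathbb E(\#B)\le N$.

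Let $\delta=\min(c_0,1/2)$. The map
$$\phi\longmapsto\max\big(\delta,\min(1,2N/k_\phi)\big)$$
is monotone, so its iterates from the constant $1$ decrease to a weight $\phi$. The corresponding Gram matrices converge, and monotone convergence shows that $\phi$ is a fixed point.

On $\{\phi<1\}$ we have $\phi k_\phi\ge2N$. Hence $\nu(\phi=1)\ge1/2$, and the definition of $c(B)$ gives $k_\phi\le N/c_0$. Thus $2N/k_\phi\ge\delta$ everywhere. Consequently $\phi=\min(1,2N/k_\phi)$, and $\phi k_\phi\le2N$. ∎

The third lemma gives a uniform bound on the remainder of the energy series.

**Lemma 8.** *There is a sequence $\varepsilon_M\to0$ with the following property. Let $\chi$ be a measurable function with $|\chi|\le1$ such that*
$$\Theta(t)=\iint\chi(\lambda,\theta)e^{it(\lambda-\theta)}d\nu(\lambda)d\nu(\theta)\ge0\quad\text{for all }t\in\mathbb G.$$
*Then $\sum_{k\ge M}\mathbb E\Theta(T_k)\le\varepsilon_M$.*

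*Proof.* Let $s=2^{-1/M}$ and $s<r<1$. Then
$$\sum_{k\in\mathbb Z}(r^{|k|}-s^{|k|})\,\mathbb E\Theta(T_k)\le\iint|P_r-P_s| ,$$
and all the terms on the left are nonnegative. Letting $r\to1$ gives the bound with $\varepsilon_M=2\iint|P_1-P_s|$, which tends to zero by Lemma 1. ∎

*Proof of Proposition 5.* Suppose that the conclusion fails, and take $J$, $F$ and $p$ from Lemma 6. Put
$$F_k=T_k+F(\Delta_{k+1},\dots,\Delta_{k+J})\subset[T_k,T_{k+J}[.$$
Call $k$ *redundant* if some $x\in F_k\setminus\Lambda$ satisfies $e_x\in H((\Lambda\cup F_k)\setminus\{x\})$, and let $x_k$ be the smallest such point. Each $k$ is redundant with probability $p$.

*Step 1: the blocks.* Fix a large integer $n$ and set
$$M=\lceil pn/4\rceil,\qquad L=nJ+2M,\qquad N=2nJ,\qquad b=n\,\mathbb E(\#F).$$
Let $(U_i)_{i\in\mathbb Z}$ be i.i.d. uniform on $\{0,\dots,M-1\}$ and independent of the intervals. Define
$$k_i=iL+U_i,\qquad B_i=\bigcup_{a=0}^{n-1}F_{k_i+aJ}.$$
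The sets $F_{k_i+aJ}$ lie in pairwise disjoint intervals, and $B_i\subset[T_{iL},T_{(i+1)L}[$. We have $\#B_i\le N$ and $\mathbb E(\#B_i)=b$. Up to translation in time, the construction is stationary in $i$.

Let $\Gamma$ be the set $\Lambda\cup\bigcup_iB_i$, with $x_k$ removed for every redundant index $k=k_i+aJ$, $0\le a<n$. For each of these indices, $\Gamma$ still contains $(\Lambda\cup F_k)\setminus\{x_k\}$. Writing $\Gamma_i=\Gamma\cap[T_{iL},T_{(i+1)L}[$, we therefore have
$$H(B_i)\subset H(\Gamma),\qquad\mathbb E(\#\Gamma_i)=b-pn+2M. \tag{4}$$

*Step 2: near orthogonality.* Let $B_i'=B_i$ if $c(B_i)\ge c_0$, and $B_i'=\emptyset$ otherwise. Choose $c_0>0$ so small that $\mathbb E(\#B'_i)\ge b-1$. Apply Lemma 7 to $B_0'$, and work from now on in $L^2(\phi\nu)$. Let $\Pi_B$ denote the projection on $H(B)$, and put $\Pi_i=\Pi_{B_i'}$.

For finite sets $C,C'$ and $t\in\mathbb G$, expansion in orthonormal bases gives
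$$0\le\operatorname{tr}(\Pi_C\Pi_{t+C'})=\iint\overline{K_C(\lambda,\theta)}\,K_{C'}(\lambda,\theta)\,e^{it(\lambda-\theta)}d\nu(\lambda)d\nu(\theta). \tag{5}$$
For $i\ge1$, the trace $\operatorname{tr}(\Pi_0\Pi_i)$ is of this form, with
$$C=B_0'-T_{k_0+nJ},\qquad C'=B_i'-T_{k_i},\qquad t=T_{k_i}-T_{k_0+nJ}.$$
Given $(U_j)$, these three objects depend on disjoint sets of intervals and are independent. The laws of $C$ and $C'$ depend neither on $i$ nor on $(U_j)$. The variable $t$ is distributed as $T_{d_i}$, where $d_i=k_i-k_0-nJ>M$.

Since $2|K_C(\lambda,\theta)|\le K_C(\lambda,\lambda)+K_C(\theta,\theta)$, the function
$$\chi=\frac{\overline{\mathbb EK_C}\ \mathbb EK_{C'}}{4N^2}$$
is bounded by $1$. By (5), it satisfies the assumption of Lemma 8, and $\mathbb E\operatorname{tr}(\Pi_0\Pi_i)=4N^2\,\mathbb E\Theta(T_{d_i})$. Given $U_0$, the variables $d_i$ are uniform on pairwise disjoint sets of $M$ integers. Hence
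$$\sum_{i\ge1}\mathbb E\operatorname{tr}(\Pi_0\Pi_i)\le\frac{4N^2\varepsilon_M}{M}.$$
For $\Sigma=\Pi_1+\dots+\Pi_I$ this gives
$$\mathbb E\operatorname{tr}(\Sigma^2)\le I\Big(b+\frac{8N^2\varepsilon_M}M\Big). \tag{6}$$

*Step 3: counting dimensions.* Let $Q_{j,k}$ be the projection on $H(\Gamma_j\cup\dots\cup\Gamma_k)$. By (4), $\operatorname{tr}(Q_{-l,l}\Pi_0)$ increases to $\#B_0'$ as $l\to\infty$. Fix $l$ such that its expectation is at least $b-2$, and put $Q=Q_{1-l,I+l}$. Stationarity and (4) give
$$\mathbb E\operatorname{tr}(Q\Sigma)\ge I(b-2),\qquad\mathbb E\operatorname{tr}Q\le(I+2l)(b-pn+2M).$$
By the Cauchy–Schwarz inequality, $(\mathbb E\operatorname{tr}(Q\Sigma))^2\le\mathbb E\operatorname{tr}Q\cdot\mathbb E\operatorname{tr}(\Sigma^2)$. Using (6) and letting $I\to\infty$, we get
$$(b-2)^2\le(b-pn+2M)\Big(b+\frac{8N^2\varepsilon_M}M\Big).$$
Neither $\phi$ nor $l$ appears in this inequality. Divide by $n^2$ and let $n\to\infty$. With $f=\mathbb E(\#F)>0$ we obtain $f^2\le(f-p/2)f$, a contradiction. ∎

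### 3.3. The particular case of power tails

Here $|\lambda-\theta|$ denotes the distance between two frequencies.

**Corollary 9.** *Assume that $P(T_1>x)\asymp x^{-\beta}$ as $x\to\infty$, with $0<\beta<1$. Then Theorem 3 applies, and $\mu_{\rm pol}$ is the restriction of $\mu$ to the set where*
$$V^\mu(\lambda)=\int|\lambda-\theta|^{-\beta}d\mu(\theta)$$
*is infinite. In particular, $\mu$ is polar if and only if (1) holds.*

*Proof.* The mean is infinite, and (R) holds by the remark preceding Theorem 3. We have $|1-\hat S(\xi)|\le\mathbb E\min(|\xi|T_1,2)\le C|\xi|^\beta$. Together with (R) and aperiodicity, this gives
$$\operatorname{Re}(1-\hat S(\xi))\asymp|1-\hat S(\xi)|\asymp|\xi|^\beta$$
on compact sets. Thus $1+P_1(\xi)\asymp|\xi|^{-\beta}$ there, while $P_r\le2/|1-r\hat S|\le2/(r|1-\hat S|)$. By (2) and Lemma 1, a compactly supported measure $\nu$ has finite energy if and only if $\int V^\nu d\nu<\infty$.

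Consequently $\mu$ has finite energy on every bounded set where $V^\mu$ is bounded. So $V^\mu=\infty$ almost everywhere on $Z$.

Conversely, the complement of $Z$ is covered, up to a null set, by countably many compact sets $A$ such that the potential of $\nu=\mu|_A$ is bounded on $A$. If $\lambda'$ is a point of $A$ nearest to $\lambda$, then $|\lambda'-\theta|\le2|\lambda-\theta|$ for all $\theta\in A$. Hence $V^\nu(\lambda)\le2^\beta V^\nu(\lambda')$, and $V^\nu$ is bounded everywhere. It follows that $\int V^\mu d\nu=\int V^\nu d\mu<\infty$, so $V^\mu$ is finite almost everywhere on $A$. ∎

In the two examples below, time is discrete and $S$ is as in Corollary 9.

*Example 1.* Suppose that $\mu([\lambda-r,\lambda+r])\asymp r^s$ for $\lambda$ in the support of $\mu$ and $r\le1$, with $0<s<1$. The triadic Cantor measure is of this type, with $s=\log2/\log3$. The process $\mathbf X$ is deterministic, and $V^\mu$ is infinite on the support exactly when $\int_0^1r^{s-\beta-1}dr=\infty$. If $\beta\ge s$, the remote samples therefore determine $\mathbf X$. If $\beta<s$, the sampled process is purely non-deterministic.

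*Example 2.* Suppose that $|\sigma_X(h)|\le Ch^{-\alpha}$ with $0<\alpha<1/2$. The proof of Proposition 7 of [9] gives $\mathbb E(T_k^{-2\alpha})\le Ck^{-2\alpha/\beta}$. If $\beta<2\alpha$, then $\mathcal E(\mu)<\infty$, and the sampled process is purely non-deterministic.

The exponent $2\alpha$ is sharp. For $\beta>2\alpha$, Salem [11] provides a measure with this Fourier decay carried by a set of Hausdorff dimension less than $\beta$. Such a set carries no nonzero measure $\nu$ with $\int V^\nu d\nu<\infty$, so Salem's measure is polar. With $\alpha=1-2d$ and $\beta=\gamma-1$, the threshold reads $\gamma=3-4d$. The same value occurs in [9], in connection with square summability of the sampled covariance.

### 3.4. The particular case of Gaussian processes

**Corollary 10.** *Under the assumptions of Theorem 3, let $\mathbf X$ be a nonzero real Gaussian process with $\mu_{\rm pol}=0$. There is an i.i.d. standard Gaussian sequence $(\eta_n)$, independent of the intervals, such that*
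$$Y_n=\sum_{j\ge0}c_j(\Delta_n,\Delta_{n-1},\dots)\,\eta_{n-j}\quad\text{in }L^2,$$
*with $c_0>0$ almost surely. The sequences $(\Delta_n,Y_n)$ and $(\Delta_n,\eta_n)$ generate the same filtration, up to null sets.*

*Proof.* By Theorem 3(iii), all the $g_n$ are unit vectors. Let $\eta_n$ be the variable corresponding to $g_n$. Given the intervals, these variables are i.i.d. standard Gaussian, so they are independent of the intervals. The expansion follows from (3), since $H_{-\infty}=\{0\}$. Finally, $\eta_n$ is by construction a function of $(\Delta_k,Y_k)_{k\le n}$. ∎

Heavy-tailed sampling can thus turn a perfectly predictable process, such as that of Example 1, into a causal function of i.i.d. variables.

## 4. Sampling with a lacunary law

In this section $\mathbb G=\mathbb Z$, and $\ell$ is the normalised Lebesgue measure on the circle.

**Proposition 11.** *There are an aperiodic law $S$ with infinite mean and a symmetric probability measure $\mu$ with $\mathcal E(\mu)<\infty$ such that $H_{-\infty}=L^2(\mu)$ almost surely.*

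So assertions (i) and (iii) of Theorem 3 can fail without (R). We do not give a complete criterion for laws violating (R).

Let $v(S,\mu)=\mathbb E\operatorname{dist}^2(e_0,H_{-1})$. If $v(S,\mu)=0$, all the innovations vanish. Then $e_0\in H_{-\infty}$, and Proposition 2 gives $H_{-\infty}=L^2(\mu)$. The example will be a limit of examples with finite mean.

**Lemma 12.** *If $S$ has finite mean $m$, and $A$ is a finite union of closed arcs with $m\ell(A)<1$, then $v(S,\ell|_A)=0$.*

*Proof.* Let $A_\eta$ be the $\eta$-neighbourhood of $A$. Consider the event that $e_0\notin H_{-1}$ in $L^2(\ell|_{A_\eta})$ for every $\eta>0$. It means that each $A_\eta$ carries an $L^2$ function whose Fourier coefficients vanish at all the $T_k$, $k<0$, but not at $0$.

We can cancel finitely many further coefficients, while keeping the one at $0$ nonzero, by convolving with a function carried by an arbitrarily short arc. The event is therefore invariant under finite permutations of $\Delta_0,\Delta_{-1},\dots$, and has probability $0$ or $1$.

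If $v(S,\ell|_A)>0$, this probability is $1$. Choose $\eta$ with $m\ell(A_\eta)<1$. All the innovations in $L^2(\ell|_{A_\eta})$ are then unit vectors. Parseval's identity, stationarity and Bessel's inequality give
$$1=\sum_k\mathbb E\sum_{T_k\le j<T_{k+1}}|\langle g_0,e_j\rangle|^2=\mathbb E\sum_{0\le j<T_1}\sum_k|\langle g_{-k},e_j\rangle|^2\le m\ell(A_\eta)<1,$$
a contradiction. ∎

Call a pair $(S,A)$ *admissible* if:

- $S$ has finite support and $S(1)>0$;
- $A$ is a symmetric finite union of closed arcs;
- the mean $m$ of $S$ satisfies $1/4<m\ell(A)<1/2$.

Let $\mu_A$ be the uniform law on $A$, and let $\mathcal E_S$ be the energy associated with $S$. For integers $a\ge2$ and $N$ large, put
$$p=\frac{(a-1)m}N,\qquad S'=(1-p)S+p\,\delta_N,\qquad A'=\{\lambda\in A:\operatorname{dist}(N\lambda,2\pi\mathbb Z)\le\pi/a\}.$$
As $N\to\infty$, the mean of $S'$ tends to $am$ and $\ell(A')\to\ell(A)/a$. Hence $(S',A')$ is admissible for large $N$. Moreover $S'\to S$ in total variation, and $\mu_{A'}\to\mu_A$ weakly.

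**Lemma 13.** $\displaystyle\lim_{a\to\infty}\lim_{N\to\infty}\mathcal E_{S'}(\mu_{A'})=\mathcal E_S(\mu_A)$.

*Proof.* See Appendix 5.2. ∎

*Proof of Proposition 11.* Give the pairs $(S,\mu)$ of probability measures a complete metric, inducing total variation on the first coordinate and weak convergence on the second. The mean prediction error from $n$ samples is an average, over $n$ intervals, of infima of continuous functions of $\mu$. These infima lie in $[0,1]$, so this mean error is upper semicontinuous. So is its infimum over $n$, which is $v$.

Start from $\delta_1$ and a symmetric arc of measure $1/3$. Iterate the above construction, choosing at each step first $a$ and then $N$ large. By Lemmas 12 and 13, we obtain admissible pairs $(S_j,A_j)$ with the following properties:

- The means tend to infinity, and the parameters $p$ have sum at most $1/2$.
- The energies $\mathcal E_{S_j}(\mu_{A_j})$ are bounded.
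- The pairs $(S_j,\mu_{A_j})$ are the centres of nested closed balls of positive radius at most $2^{-j}$, on which $v<2^{-j}$.

The limit $(S,\mu)$ satisfies $v(S,\mu)=0$. Since $S\ge S_j/2$ for every $j$, the law $S$ is aperiodic and has infinite mean. Each term $\mathbb E|\hat\mu(T_k)|^2$ is continuous in $(S,\mu)$, so Fatou's lemma gives $\mathcal E_S(\mu)<\infty$. ∎

## 5. Appendix

### 5.1. Proof of Lemma 4

(a) For $\xi>0$ put
$$\tau(\xi)=P(\xi T_1>1),\qquad h(\xi)=\mathbb E\min(\xi T_1,1).$$
The function $h$ is continuous, tends to $0$ at $0$, and is strictly increasing as long as $h<1$. Clearly $|1-\hat S|\le2h$. Since $\sin x\ge x/2$ on $[0,1]$, we also have $h\le2\operatorname{Im}\hat S+3\tau$. By (R), it follows that $h\asymp|1-\hat S|$ on $]0,\lambda_0]$.

Moreover $\operatorname{Re}(1-\hat S)\ge0$, so $|1-r\hat S|^2\asymp(1-r)^2+|1-\hat S|^2$ for $r\ge1/2$.

Suppose that $\mathcal D(\nu)>0$. Let $\varrho$ be the image of $\nu\otimes\nu$ under $(\lambda,\theta)\mapsto h(|\lambda-\theta|)$. By Lemma 1, there are positive constants such that
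$$c_1\le\int\frac y{y^2+x^2}\,d\varrho(x)\le c_2\qquad\text{for small }y>0 .$$
The upper bound gives $\varrho([0,y])\le c_3y$ for all $y>0$. The ranges $x\le y/K$ and $x>Ky$ therefore contribute at most $c_3/K$ and $2c_3/K$ to the integral. Fixing $K>1$ large enough, we get
$$\varrho\big(]y/K,Ky]\big)\ge c_1y/2\qquad\text{for small }y.$$

Let $y_j=K^{-2j}$, and define $\xi_j$ by $h(\xi_j)=y_j$. For large $j$, the set $\{\xi_{j+1}<|\lambda-\theta|\le\xi_j\}$ has $\nu\otimes\nu$-measure at least $c_4y_j$. On this set, (R) gives
$$\frac{1+P_1}2=\frac{\operatorname{Re}(1-\hat S)}{|1-\hat S|^2}\ge\frac{c\,\tau(\xi_{j+1})}{4y_j^2}.$$
Since $\iint P_1<\infty$ and $y_j/y_{j+1}$ is constant, we conclude that
$$\sum_j\frac{\tau(\xi_j)}{y_{j+1}}<\infty. \tag{7}$$

Now put $m_j=\mathbb E\min(T_1,1/\xi_j)=y_j/\xi_j$. Then
$$m_{j+1}-m_j\le\frac{\tau(\xi_j)}{\xi_{j+1}}=m_{j+1}\frac{\tau(\xi_j)}{y_{j+1}}.$$
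By (7), $\sum_j(1-m_j/m_{j+1})<\infty$, so $(m_j)$ is bounded. This contradicts $\mathbb E(T_1)=\infty$.

(b) We have $\nu\le\omega$ for some finite measure $\omega$ whose Fourier transform vanishes outside an interval $[-a,a]$. On the circle, take a multiple of Lebesgue measure. On the line, take a multiple of a dilated Fejér kernel.

By the renewal theorem, $u(x)=\sum_{l\ge0}P(|T_l-x|\le a)$ is bounded and tends to zero as $x\to\infty$. Hence $\mathcal E(\nu)\le\mathcal E(\omega)\le Cu(0)<\infty$. If $T'$ is an independent copy of the walk, then
$$\iint\frac{1-r^2}{|1-r\hat S|^2}\le(1-r^2)\sum_{k,l\ge0}r^{k+l}\,\mathbb E|\hat\omega(T_k-T'_l)|^2\le C(1-r)\sum_{k\ge0}r^k\,\mathbb Eu(T_k).$$
The right side tends to zero as $r\to1$, because $\mathbb Eu(T_k)\to0$. ∎

### 5.2. Proof of Lemma 13

Let $u_n$ and $u_n'$ be the probabilities that $n\in\Lambda$ under $S$ and $S'$. They are even in $n$ and at most $1$, and $\mathcal E_S(\nu)=\sum_nu_n|\hat\nu(n)|^2$.

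For fixed $x\in\mathbb Z$ we have $u'_x\to u_x$ as $N\to\infty$. For fixed $y\ge1$ and $N>|x|$, counting the steps drawn from $\delta_N$ gives
$$u'_{x+Ny}=\sum_{j=0}^y\sum_{k\ge0}\binom{j+k}jp^j(1-p)^k\,S^{*k}\big(x+N(y-j)\big).$$
The term $j=y$ tends to zero. Let $l=y-j\ge1$. By the renewal theorem, $\sum_kS^{*k}(x+Nl)\to1/m$. By Hoeffding's inequality, the indices with $|k-Nl/m|>N^{2/3}$ contribute $o(1)$. On the other indices, the binomial probability tends uniformly to the Poisson probability of $j$ with parameter $(a-1)l$. Therefore
$$u'_{x+Ny}\longrightarrow\frac1m\sum_{l\ge1}P(Z_l=y),\qquad\text{where }Z_l-l\sim\text{Poisson}\big((a-1)l\big). \tag{8}$$

Let $f=1_A/\ell(A)$, and let $w$ be the periodic extension of $a1_{[-\pi/a,\pi/a]}$. Then
$$\sum_x|\hat f(x)|^2=\frac1{\ell(A)},\qquad\hat w(y)=\frac{\sin(\pi y/a)}{\pi y/a}.$$
The density of $\mu_{A'}$ is $f(\lambda)w(N\lambda)$, up to a constant factor tending to $1$.

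If $f$ and $w$ are replaced by trigonometric polynomials, the Fourier coefficients of this product are, for large $N$, the numbers $\hat f(x)\hat w(y)$ placed at $x+Ny$. Fejér means of $f$ and $w$ approximate the product in $L^2(\ell)$, uniformly in $N$. Since $u'_n\le1$, we can pass to the limit, and (8) yields
$$\lim_{N\to\infty}\mathcal E_{S'}(\mu_{A'})=\mathcal E_S(\mu_A)+\frac2{m\ell(A)}\sum_{l\ge1}\mathbb E|\hat w(Z_l)|^2 .$$

As $a\to\infty$, $Z_l/a\to l$ in probability, so each term of the series tends to zero. A Poisson variable $\xi$ with parameter $\kappa$ satisfies $\mathbb E(1+\xi)^{-2}\le2/\kappa^2$. Hence
$$\mathbb E|\hat w(Z_l)|^2\le a^2\,\mathbb E(Z_l^{-2})\le8/l^2,$$
and dominated convergence completes the proof. ∎
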